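# FINITE LIBRARIES OF REGULARIZATIONS AND PRECONDITIONERS FOR KKT SYSTEMS IN NONNEGATIVE LEAST-SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The KKT matrices of an interior Newton-like method for a nonnegative least-squares problem differ only in a diagonal scaling. The number of factorizations needed to serve all scalings is studied for a data matrix with $n$ linearly independent columns. It is shown that a regularization, which may also remove variables, can raise every scaling to one of $(C/\varepsilon)^n$ fixed matrices while changing the residual operator of the system by at most $\varepsilon$ in the 2-norm. The constant $C$ is absolute, and the bound is optimal in the worst case up to its value. It is also shown that $(C\varepsilon^{-1}\log(2n/\varepsilon))^n$ stored pairs of factorizations, combined with a block triangular congruence, precondition the normal equations of every scaling to condition number $1+\varepsilon$. Both results are counting theorems in exact arithmetic.

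## 1. Introduction.

Nonnegative least-squares problems

$$\min_{x\ge 0} f(x)=\tfrac12\|Ax-b\|^2,\qquad A\in\mathbb R^{m\times n}, \tag{1.1}$$

are often solved many times with the same matrix, for instance when one imaging operator is used with many sets of data. Throughout, $A$ has full column rank. The interior Newton-like method of Bellavia, Gondzio and Morini [2] obtains its steps from systems equivalent to

$$\begin{pmatrix} I & A\\ A^T & -\Theta\end{pmatrix}\begin{pmatrix} q\\ p\end{pmatrix}=\begin{pmatrix} r\\ 0\end{pmatrix}, \tag{1.2}$$

where $r=b-Ax$ and the nonnegative diagonal matrix $\Theta$ changes with the iterate. Their preconditioner requires a factorization of

$$\Pi=\begin{pmatrix} I & A_1\\ A_1^T & -\Delta_1\end{pmatrix}. \tag{1.3}$$

Here $A_1$ consists of the columns in an index set $\mathcal L$, and $\Delta_1$ is a diagonal regularization. A factorization can be reused whenever the pair $(\mathcal L,\Delta_1)$ recurs. There are only $2^n$ sets $\mathcal L$. However, the sharper spectral bounds in [2] require $\Delta_1$ to follow the iterates, so that it ranges over a continuum.

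This suggests a second use for regularization. Can it be chosen so that the regularized matrix always belongs to a fixed finite list of matrices (1.3), with little effect on the step? How long must the list be?

One answer comes from rounding the entries of $\Theta$ to a geometric grid, in the spirit of the partial updating of Karmarkar [7]. For accuracy $\varepsilon$ the grid has to extend from about $\varepsilon\sigma_{\min}(A)^2$ to about $\sigma_{\max}(A)^2/\varepsilon$. This gives $(C\varepsilon^{-1}\log(2\kappa_2(A)/\varepsilon))^n$ matrices, a bound which deteriorates on the ill-conditioned problems for which regularization is intended. A second answer comes from the metric entropy of semialgebraic sets [15]. The covering theorem of Zhang and Kileel [16, Theorem 2.6], applied to the operators $r\mapsto q$, gives $(n^{O(1)}/\varepsilon)^n$ centres for every $A$. These centres need not arise from regularizations of the scalings they approximate.

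We prove that $(C/\varepsilon)^n$ matrices (1.3) suffice, with an absolute constant $C$. Each scaling is only increased, and the error in $q$ is at most $\varepsilon\|r\|$ for all $r$ simultaneously. A matrix with orthonormal columns already needs $\varepsilon^{-n}$. Thus ill-conditioning costs at most a bounded number of bits per variable.

We also consider relative accuracy. Preconditioners which reuse or update a factorization are studied in [1, 6], and preconditioners for regularized systems in [5]. Basis preconditioners draw on a finite set of factorizations. Their condition number is bounded in terms of the data for a maximum weight basis [9], and by a quadratic function of the dimension for a maximum volume basis [12]. We obtain condition number $1+\varepsilon$ for every $A^TA+\Theta$ from $(C\varepsilon^{-1}\log(2n/\varepsilon))^n$ stored pairs of factorizations.

These libraries are exponentially large, and the constant in the first bound is very large. We do not propose them as a practical solver.

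In Section 2 we state the question precisely and give lower bounds. In Section 3 we construct a recursive solver which uses little information about the scaling. In Section 4 we deduce the optimal bound for regularizations. Section 5 treats preconditioners.

**1.1. Notations.** We write $\|\cdot\|$ for the 2-norm and $\preceq$ for the semidefinite order, and we set $H=A^TA$. The letters $C$ and $c$ denote absolute constants. For an index set $T$, the matrix $V_T=J_TV$ consists of the rows of $V$ in $T$. If $\Theta$ is diagonal, $\Theta_T$ is instead the principal submatrix. We use the convention $\infty\cdot0=0$.

For a positive integer $h$ let $\mathbb G_h=\{2^{k/h}:k\in\mathbb Z\}$. This grid is closed under inversion and has exactly $h$ points in every interval $(a,2a]$, $a>0$. Rounding up to it multiplies a positive number by at most $2^{1/h}\le1+1/h$. Finally, for $a\ge 0$,

$$\#\Big\{\nu\in\mathbb Z^t_{\ge0}:\ \sum_i\nu_i\le at\Big\}=\binom{\lfloor at\rfloor+t}{t}\le\big(e(a+1)\big)^t. \tag{1.4}$$

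## 2. The regularized KKT systems.

In the notation of [2], the substitution $p=S_k\tilde p_k$ turns the augmented system [2, (3.6)] into (1.2) with $\Theta=D_k^{-1}E_k+\Delta_k$. We call any diagonal matrix $\Theta$ with entries in $[0,\infty)$ a *scaling*. The solution of (1.2) is $p=X(\Theta)r$, $q=\Phi(\Theta)r$, where

$$X(\Theta)=(H+\Theta)^{-1}A^T,\qquad \Phi(\Theta)=I-AX(\Theta). \tag{2.1}$$

We call $\Phi(\Theta)$ the *residual operator*. For positive $\Theta$ it is the inverse of $I+A\Theta^{-1}A^T$, the matrix of the reduced normal equations [2, (4.14)].

A *reference* is a diagonal matrix $\hat\Theta$ with entries in $[0,\infty]$. Let $\mathcal L$ be the set of indices of its finite entries, and let $\Delta_1=\hat\Theta_{\mathcal L}$. The step associated with $\hat\Theta$ vanishes outside $\mathcal L$ and is obtained on $\mathcal L$ by one solve with (1.3). This defines $X(\hat\Theta)$ and $\Phi(\hat\Theta)$. If $\hat\Theta\ge\Theta$ entrywise, then $\hat\Theta-\Theta$ is a regularization of (1.2). Its effect is described by the following lemma.

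**LEMMA 2.1.** *Let $\Theta$ be a scaling, $M=H+\Theta$ and $X=X(\Theta)$. Then $X^T\Theta X\preceq I$. Let $\hat\Theta\ge\Theta$ be a reference and $\hat X=X(\hat\Theta)$. For every $Y\in\mathbb R^{n\times m}$ whose rows vanish outside $\mathcal L$,*

$$(\hat X-X)^TM(\hat X-X)\ \preceq\ \Phi(\hat\Theta)-\Phi(\Theta)\ \preceq\ (Y-X)^TM(Y-X)+Y^T(\hat\Theta-\Theta)Y. \tag{2.2}$$

*Proof.* Let $Q_\Theta(Y)=(I-AY)^T(I-AY)+Y^T\Theta Y$. Completing the square gives

$$Q_\Theta(Y)=\Phi(\Theta)+(Y-X)^TM(Y-X).$$

Hence $X^T\Theta X\preceq Q_\Theta(X)\preceq Q_\Theta(0)=I$. The same identity for $A_1$ gives $\Phi(\hat\Theta)=Q_{\hat\Theta}(\hat X)\preceq Q_{\hat\Theta}(Y)$. Therefore

$$Q_\Theta(\hat X)\preceq\Phi(\hat\Theta)\preceq Q_\Theta(Y)+Y^T(\hat\Theta-\Theta)Y,$$

and subtracting $\Phi(\Theta)$ yields (2.2). □

For $0<\varepsilon<1$, an *$\varepsilon$-library* for $A$ is a finite set of references which contains, for each scaling $\Theta$, a member $\hat\Theta$ such that

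$$\hat\Theta\ge\Theta,\qquad \|\Phi(\hat\Theta)-\Phi(\Theta)\|\le\varepsilon. \tag{2.3}$$

Let $\mathcal N(A,\varepsilon)$ be the least size of such a set.

To interpret (2.3), consider the quadratic model $\psi(p)=\frac12p^T(H+\Theta)p-p^TA^Tr$ used in [2]. Let $(\hat q,\hat p)$ be the solution given by the reference. By Lemma 2.1, for every $r=b-Ax$,

$$\|\hat q-q\|\le\varepsilon\|r\|,\qquad 0\le\psi(\hat p)-\psi(p)\le\varepsilon f(x). \tag{2.4}$$

The next lemma shows that a library must contain every partition, and in general much more.

**LEMMA 2.2.** *Let $0<\varepsilon<1$. Every $A$ of full column rank satisfies $\mathcal N(A,\varepsilon)\ge2^n$. If $A^TA=I$, then $\mathcal N(A,\varepsilon)\ge\varepsilon^{-n}$.*

*Proof.* Fix a library and an index set $\mathcal J$. Let $\theta_i=0$ on $\mathcal J$, and let the other entries exceed all finite entries occurring in the library. A reference satisfying (2.3) then has $\mathcal L\subseteq\mathcal J$. Suppose the inclusion is strict. Take a unit vector $r$ in the span of the columns in $\mathcal J$ which is orthogonal to the columns in $\mathcal L$. Then $\Phi(\Theta)r=0$ and $\Phi(\hat\Theta)r=r$, contrary to (2.3). So every $\mathcal J$ occurs as a set $\mathcal L$.

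If $A^TA=I$, then $A^T\Phi(\Theta)A=\operatorname{diag}(\theta_i/(1+\theta_i))$. These diagonals fill $[0,1)^n$, and those served by one reference lie in a cube of side $\varepsilon$. A comparison of volumes completes the proof. □

## 3. A recursive solver.

Our upper bound rests on a procedure which solves a system approximately while using only a short description of the scaling. Counting the descriptions bounds the number of possible outputs. Recursion through a chain of smaller systems is a familiar device in fast solvers [14, 4]. Here we count the information the recursion uses, and its arithmetic cost plays no role.

Let $B\in\mathbb R^{d\times d}$ be symmetric positive definite, $\Omega$ positive diagonal and $G\in\mathbb R^{d\times m}$. By the *system* $(B,\Omega,G)$ we mean

$$BX+Y=G,\qquad Y=\Omega X. \tag{3.1}$$

It is *admissible* if its solution satisfies $\|\Omega^{1/2}X\|\le1$. A *$\delta$-solution* is a pair $(\hat X,\hat Y)$ such that

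$$B\hat X+\hat Y=G,\qquad \|\Omega^{-1/2}\hat Y-\Omega^{1/2}\hat X\|\le\delta .$$

Since $(B+\Omega)(X-\hat X)=\hat Y-\Omega\hat X$, a $\delta$-solution satisfies

$$\|(B+\Omega)^{1/2}(\hat X-X)\|\le\delta. \tag{3.2}$$

Exchanging $X$ and $Y$ turns (3.1) into the *dual* system $(B^{-1},\Omega^{-1},B^{-1}G)$. This exchange preserves admissibility and $\delta$-solutions.

We need two lemmas. The first is the maximal box argument behind Lozanovskii's factorization [8].

**LEMMA 3.1.** *Let $V$ have rows $v_1^T,\dots,v_t^T$. There is a vector $u=u(V)\in(0,\infty]^t$, infinite exactly on the zero rows, such that $\sum_iu_iv_iv_i^T\preceq I$ and*

$$\omega\in\mathbb R^t_{\ge0},\quad \sum_i\omega_iv_iv_i^T\preceq I\quad\Longrightarrow\quad\sum_i\frac{\omega_i}{u_i}\le t. \tag{3.3}$$

*Proof.* Discard the zero rows. The vectors $\omega$ in (3.3) then form a compact convex set with a positive member. Let $u$ be the maximizer of $\sum_i\log\omega_i$ on this set. The optimality condition is $\sum_i(\omega_i-u_i)/u_i\le0$. □

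The second lemma uses the restricted invertibility theorem of Bourgain and Tzafriri [3], in the form of Spielman and Srivastava [13, Theorem 2] with parameter $1/2$. It states that a nonzero matrix $L\in\mathbb R^{d\times d}$ has a column set $T$ with

$$|T|\ge\Big\lfloor\frac{\|L\|_F^2}{4\|L\|^2}\Big\rfloor,\qquad (L^TL)_{TT}\succeq\frac{\|L\|_F^2}{4d}\,I. \tag{3.4}$$

**LEMMA 3.2.** *After replacing $(B,\Omega)$ by $(B^{-1},\Omega^{-1})$ if necessary, there is a set $T$ with $|T|\ge d/16$ and*

$$J_T^T\,\Omega_T\,J_T\preceq\tfrac78(B+\Omega). \tag{3.5}$$

*Proof.* The matrix $K=\Omega^{1/2}(B+\Omega)^{-1}\Omega^{1/2}$ satisfies $0\prec K\prec I$, and the replacement turns it into $I-K$. So we may assume $\operatorname{tr}K\le d/2$. Inequality (3.5) is equivalent to $K_{TT}\preceq\frac78I$. If $d<8$, take a single index with $K_{ii}\le1/2$. Otherwise apply (3.4) to $L=(I-K)^{1/2}$. This gives $|T|\ge\lfloor d/8\rfloor\ge d/16$ and $(I-K)_{TT}\succeq\frac18I$. □

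The following theorem identifies some entries of a scaling exactly. For the others it supplies upper bounds which have a negligible effect on the solution.

**THEOREM 3.1.** *Fix $B$, $G$ and positive integers $\lambda$, $h$, and let $\delta=2^{-\lambda}$. Consider the diagonal matrices $\Theta$ with entries in $\mathbb G_h$ for which $(B,\Theta,G)$ is admissible. To each of them one can assign an index set $R$ with complement $U$, a reference $\hat\Theta$, and a matrix $\hat X$ whose rows vanish where $\hat\Theta$ is infinite, so that:*

*i) $\hat\Theta\ge\Theta$ and $\hat\Theta_R=\Theta_R$;*

*ii) with $X=(B+\Theta)^{-1}G$,*

$$\|(B+\Theta)^{1/2}(\hat X-X)\|\le\delta,\qquad\|\hat\Theta_U^{1/2}\hat X_U\|\le2\delta;$$

*iii) for each $R$, at most $(2\lambda)^{cd}h^{|R|}$ different pairs $(\hat\Theta,\hat X)$ occur.*

*Proof.* The proof has five steps.

*Step 1: the chain.* Start from the pair $(B,\Theta)$. At level $j=0,1,\dots$, apply Lemma 3.2 to the current pair. Call the resulting pair $(B_j,\Omega_j)$, the selected set $T_j$, and the set of remaining indices $S_j$. The next current pair consists of the Schur complement of $(B_j)_{T_jT_j}$ in $B_j$ and of $(\Omega_j)_{S_j}$. Stop when $S_j$ is empty.

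The order $d_j$ of $B_j$ is at most $(15/16)^jd$. We call the list of the sets $T_j$ and of the decisions to invert the *plan*. Level $j$ is described by $d_j+1\le2d_j$ bits, so there are at most $2^{32d}$ plans. The plan and $B$ determine every $B_j$. The plan also determines whether the entries of $\Omega_j$ are the $\theta_i$ or their reciprocals. Set

$$\delta_j=2^{-\lambda-11j},\qquad k_j=70(j+1)\lambda .$$

*Step 2: the procedure.* When the level is clear, we write $B,\Omega,T,S$ for $B_j,\Omega_j,T_j,S_j$. Once the plan is fixed, the scaling is accessed only through the following operation.

A *probe* at level $j$ receives a matrix $V$ with $\|\Omega_T^{1/2}V\|\le1$ and computes $u=u(V)$. It marks as *exposed* every $i\in T$ with $\omega_i>\delta_{j+1}^2u_i$. Marks are never removed. It returns the diagonal matrix $\hat\Omega_T$ which agrees with $\Omega_T$ on the indices exposed so far and is zero elsewhere. By Lemma 3.1,

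$$\|\Omega_T^{-1/2}(\hat\Omega_T-\Omega_T)V\|^2=\Big\|\sum_{i\text{ not exposed}}\omega_iv_iv_i^T\Big\|\le\delta_{j+1}^2. \tag{3.6}$$

The procedure $\mathrm{SOLVE}_j$ receives a matrix $G$ such that $(B_j,\Omega_j,G)$ is admissible. It sets $Z_0=0$ and performs the following operations for $l=0,\dots,k_j-1$.

1. Let $B'=B_{SS}-B_{ST}B_{TT}^{-1}B_{TS}$ and $G'=G_S-B_{ST}B_{TT}^{-1}(G_T-Z_l)$. Obtain a $\delta_{j+1}$-solution of $(B',\Omega_S,G'/20)$ by applying $\mathrm{SOLVE}_{j+1}$ to this system or to its dual, as the plan prescribes. Multiply it by 20 to get $(\hat X_S,\hat Y_S)$. Skip this operation if $S$ is empty.
2. Set $\hat Y_T=Z_l$ and $\hat X_T=B_{TT}^{-1}(G_T-Z_l-B_{TS}\hat X_S)$.
3. Probe $V=\hat X_T/20$ and set $Z_{l+1}=\frac78Z_l+\frac18\hat\Omega_T\hat X_T$.

It returns the last pair $(\hat X,\hat Y)$. By construction, $B\hat X+\hat Y=G$ in every pass.

*Step 3: accuracy.* We show, by induction from the deepest level, that all calls and probes receive valid inputs and that $\mathrm{SOLVE}_j$ returns a $\delta_j$-solution.

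For this analysis, multiply $X$ and $\hat X$ by $\Omega^{1/2}$, and multiply $Y,\hat Y,G,Z_l$ by the corresponding part of $\Omega^{-1/2}$. Replace $B$ by $\Omega^{-1/2}B\Omega^{-1/2}$ and $\hat\Omega_T$ by $\Omega_T^{-1}\hat\Omega_T$. In these coordinates $\Omega=I$ and $\|X\|\le1$. Put

$$\tau=20\delta_{j+1}\le\delta_j/100,\qquad P=B+I-J_T^TJ_T,\qquad \Gamma=J_TP^{-1}J_T^T .$$

By (3.5), $P\succeq\frac18(B+I)$ and $J_T^TJ_T\preceq7P$. Hence

$$\|P^{-1}\|\le8,\qquad 0\preceq\Gamma\preceq7I .$$

If operation 1 were exact, pass $l$ would produce

$$X^{(l)}=P^{-1}(G-J_T^TZ_l)=X-P^{-1}J_T^T(Z_l-X_T). \tag{3.7}$$

We claim that $e_l=\|Z_l-X_T\|$ satisfies

$$e_l\le(7/8)^l+9\tau. \tag{3.8}$$

This holds for $l=0$. If it holds for $l$, then $e_l\le2$, and (3.7) gives $\|X^{(l)}\|\le17$. The system in operation 1 has solution $X^{(l)}_S/20$, so it is admissible. Therefore $\|\hat Y_S-\hat X_S\|\le\tau$. From

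$$P\hat X=G-J_T^TZ_l-J_S^T(\hat Y_S-\hat X_S)$$

we get $\|\hat X-X^{(l)}\|\le8\tau$. In particular $\|\hat X_T\|\le20$, so the probe is valid, and (3.6) gives $\|\hat\Omega_T\hat X_T-\hat X_T\|\le\tau$. Using (3.7), we obtain

$$\big\|Z_{l+1}-X_T-\tfrac18(7I-\Gamma)(Z_l-X_T)\big\|\le\tfrac98\tau .$$

Thus $e_{l+1}\le\frac78e_l+\frac98\tau$, which proves (3.8).

Since $Z_l-X^{(l)}_T=(I+\Gamma)(Z_l-X_T)$, pass $l$ ends with

$$\|\hat Y-\hat X\|\le(8e_l+8\tau)+\tau\le8(7/8)^l+0.81\,\delta_j .$$

In the last pass $l=k_j-1\ge6(\lambda+11j+6)$. As $(7/8)^6<1/2$, the first term on the right is at most $\delta_j/8$. This completes the induction.

*Step 4: the output.* We return to the original coordinates. Applying $\mathrm{SOLVE}_0$ to the given system or to its dual yields a $\delta$-solution $(\hat X,\hat Y)$. The first inequality in ii) is (3.2), and it implies $\|\Theta^{1/2}\hat X\|\le2$.

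Make a final probe on all $d$ indices: let $u=u(\hat X/2)$ and expose every $i$ with $\theta_i>\delta^2u_i$. Let $R$ be the set of indices exposed at any time. Put $\hat\theta_i=\theta_i$ on $R$ and $\hat\theta_i=\delta^2u_i$ on $U$. Then i) holds. Lemma 3.1 gives the second inequality in ii) and shows that the rows of $\hat X$ vanish where $\hat\theta_i=\infty$.

*Step 5: counting.* Level $j$ performs $N_j=k_0k_1\cdots k_j$ probes in total. For each $i\in T_j$ exposed at this level, we record three items:

- the serial number of the first probe which exposes it;
- the positive integer $\nu_i=\lceil\log_2(\omega_i/(\delta_{j+1}^2u_i))\rceil$, where $u$ belongs to that probe;
- the position of $\omega_i$ among the $h$ grid points in $\delta_{j+1}^2u_i\,(2^{\nu_i-1},2^{\nu_i}]$.

For the other $i\in T_j$ we record $\nu_i=0$. For the indices first exposed by the final probe we record the analogues of the last two items.

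The plan and this record determine the output. To see this, replay the procedure. Every operation other than a probe uses only $B$, $G$, the plan and earlier results. At a probe, $V$ and hence $u(V)$ are known. The record then tells us which indices are newly exposed and gives their exact values.

Since $\log_2x\le x$, an index exposed at level $j$ satisfies

$$\nu_i\le1+2\big(\lambda+11(j+1)\big)+\omega_i/u_i\le k_j+\omega_i/u_i .$$

Applying (3.3) to each of the $N_j$ probes gives $\sum_{i\in T_j}\nu_i\le2N_j|T_j|$. By (1.4), the number of possibilities for the first two items at level $j$ is at most

$$\big(N_j\,e\,(2N_j+1)\big)^{|T_j|}\le(3N_j)^{2|T_j|}.$$

The logarithm of the product over all levels is at most

$$2d\sum_{j\ge0}(15/16)^j(j+1)\log\big(210(j+1)\lambda\big)\le c'd\log(2\lambda),$$

with $c'$ absolute. For the final probe, $\sum_i\nu_i\le(2\lambda+2)d$, which leaves at most $(e(2\lambda+3))^d$ possibilities. The plans contribute a factor $2^{32d}$ and the positions a factor $h^{|R|}$. This proves iii). □

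## 4. The library of regularizations.

One application of Theorem 3.1 would leave a power of $\log(1/\varepsilon)$ for each variable. We remove it by working in stages. An entry which is exposed only at a late stage has little influence on the solution, so it can be rounded to a coarser grid.

**THEOREM 4.1.** *There is an absolute constant $C$ such that, for every $A\in\mathbb R^{m\times n}$ of full column rank and every $0<\varepsilon<1$,*

$$\mathcal N(A,\varepsilon)\le(C/\varepsilon)^n. \tag{4.1}$$

*Proof.* Define

$$\gamma_s=9\cdot4^{-2^s}\quad(s\ge0),\qquad h_s=\lceil2^{s+2}\gamma_{s-1}/\varepsilon\rceil\quad(s\ge1).$$

Let $s^*$ be the first $s\ge1$ with $\gamma_s\le\varepsilon/2$. For $1\le s\le s^*$ we have $\gamma_{s-1}>\varepsilon/2$, and therefore

$$h_s\le2^{s+3}\gamma_{s-1}/\varepsilon. \tag{4.2}$$

Given a scaling $\Theta$, let $\Theta^{(0)}=\Theta+\mu I$, where $\mu>0$ and $\mu\|X(\Theta)\|^2\le\varepsilon/4$. By (2.2) with $Y=X(\Theta)$, this increases $\Phi$ by at most $(\varepsilon/4)I$. Put $U_0=\{1,\dots,n\}$. We construct increasing scalings $\Theta^{(s)}$ and decreasing sets $U_s$ such that

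$$\big\|(\Theta^{(s)}_{U_s})^{1/2}\,X(\Theta^{(s)})_{U_s}\big\|^2\le\gamma_s. \tag{4.3}$$

For $s=0$ this follows from Lemma 2.1, because $\gamma_0>1$.

At stage $s=1,\dots,s^*$, write $U=U_{s-1}$ and let $F$ be its complement. If $U$ is empty, nothing remains to be changed. Otherwise, obtain $\Theta^{(s)}$ from $\Theta^{(s-1)}$ by rounding the entries in $U$ up to $\mathbb G_{h_s}$. By (2.2) with $Y=X(\Theta^{(s-1)})$ and by (4.3),

$$\Phi(\Theta^{(s)})-\Phi(\Theta^{(s-1)})\preceq\frac{\gamma_{s-1}}{h_s}I\preceq2^{-s-2}\varepsilon I. \tag{4.4}$$

Next, eliminate the rows $X_F$ from $(H+\Theta^{(s)})X=A^T$. This leaves $(B+\Theta^{(s)}_U)X_U=G$, where

$$B=H_{UU}-H_{UF}(H_{FF}+\Theta^{(s)}_F)^{-1}H_{FU},$$

$$G=(A^T)_U-H_{UF}(H_{FF}+\Theta^{(s)}_F)^{-1}(A^T)_F .$$

The matrix $B$ is positive definite, and the reduced system is admissible by Lemma 2.1. Apply Theorem 3.1 with $\lambda=2^s$ and $h=h_s$, so that $9\delta^2=\gamma_s$. Let $R_s$ be the resulting set and $U_s=U\setminus R_s$. By i) and ii), the norm in (4.3) is at most $\delta+2\delta$. Hence (4.3) holds at stage $s$.

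Define $\hat\Theta$ to equal $\Theta^{(s^*)}$ outside $U_{s^*}$, and to equal the reference supplied by the last stage on $U_{s^*}$. Then $\hat\Theta\ge\Theta^{(s^*)}\ge\Theta$. We claim that

$$\Phi(\hat\Theta)-\Phi(\Theta^{(s^*)})\preceq(\varepsilon/2)I. \tag{4.5}$$

This is trivial if $U_{s^*}$ is empty. Otherwise, extend the last matrix $\hat X$ to an $n\times m$ matrix $Y$ by back substitution in the eliminated equations. With $X=X(\Theta^{(s^*)})$, the matrix $(H+\Theta^{(s^*)})(Y-X)$ vanishes on $F$. Consequently

$$(Y-X)^T(H+\Theta^{(s^*)})(Y-X)=(\hat X-X_U)^T(B+\Theta^{(s^*)}_U)(\hat X-X_U)\preceq\delta^2I .$$

By ii), the other term on the right of (2.2) is at most $4\delta^2I$. Since $5\delta^2\le\gamma_{s^*}\le\varepsilon/2$, (4.5) follows. Adding the initial error, (4.4) and (4.5), we get $0\preceq\Phi(\hat\Theta)-\Phi(\Theta)\preceq\varepsilon I$. Thus (2.3) holds.

It remains to count the references. Fix the sets $R_1,\dots,R_{s^*}$. The matrices $B$ and $G$ of stage $s$ depend only on $A$ and on the entries in $R_1\cup\dots\cup R_{s-1}$. By i), these entries are determined by the earlier outputs. By iii), the number of sequences of outputs is therefore at most

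$$\prod_{s=1}^{s^*}2^{c(s+1)|U_{s-1}|}\,h_s^{|R_s|},$$

and each sequence determines $\hat\Theta$.

Let $b_s=\prod_{t=1}^s2^{c(t+1)}\le2^{2cs^2}$. An index in $R_s$ contributes the factor $b_sh_s$ to this product, and an index in $U_{s^*}$ contributes $b_{s^*}\le b_{s^*}h_{s^*}$. Summing over all choices of the sets and using (4.2), we obtain

$$\mathcal N(A,\varepsilon)\le\Big(2\sum_{s=1}^{s^*}b_sh_s\Big)^n\le\Big(\frac1\varepsilon\sum_{s\ge1}2^{2cs^2+s+4}\gamma_{s-1}\Big)^n .$$

The series converges because $\gamma_s$ decays doubly exponentially. □

Together with Lemma 2.2, this determines the worst case.

**COROLLARY 4.1.** *For $0<\varepsilon<1$, the maximum of $\log_2\mathcal N(A,\varepsilon)$ over all matrices with $n$ linearly independent columns is $n\log_2(1/\varepsilon)+O(n)$, uniformly in $\varepsilon$ and in the number of rows.*

A method which uses this library and stores its factorizations computes at most $(C/\varepsilon)^n$ of them, over any number of iterations and vectors $b$. Each step needs one solve with a matrix (1.3) and satisfies (2.4).

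The error in (2.4) is measured against $\|r\|$. If the optimal residual is nonzero, a fixed $\varepsilon$ does not ensure the conditions for quadratic convergence in [2, Theorem 3.1]. This leads us to consider relative accuracy.

## 5. The library of preconditioners.

In [2, (4.8)] a stored factorization is adapted to the current scaling by a diagonal congruence. For the matrices $M=H+\Theta$, diagonal congruences alone cannot give a library whose size is independent of $A$. Indeed, for $n=2$ the ratio $M_{11}M_{22}/\det M$ is invariant under them. It changes by a factor of at most $\kappa^2$ between matrices of relative condition number $\kappa$. For

$$H=\begin{pmatrix}1+\mu&1\\1&1+\mu\end{pmatrix},\qquad \Theta=tI,\quad t\ge0,$$

it takes every value in $(1,1/(2\mu))$, and $\mu>0$ may be arbitrarily small.

One off-diagonal block removes this obstacle. Given $\mathcal L$, let the subscripts 1 and 2 refer to $\mathcal L$ and its complement, and put

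$$K=H_{11}^{-1}H_{12},\qquad \Sigma=H_{22}-H_{21}K .$$

For positive diagonal matrices $\hat\Theta$ and $D$, define

$$\mathcal P=W(D)^T(H+\hat\Theta)W(D),\qquad W(D)=\begin{pmatrix}I&K(I-D)\\0&D\end{pmatrix}. \tag{5.1}$$

We have $W(D)^{-1}=W(D^{-1})$. Apart from matrix-vector products, applying $\mathcal P^{-1}$ therefore takes one solve with $H+\hat\Theta$ and two solves with $A_1^TA_1$. Neither factorization depends on $D$.

**THEOREM 5.1.** *Let $A\in\mathbb R^{m\times n}$ have full column rank and let $0<\varepsilon\le1$. There is a set of at most*

$$\big(C\varepsilon^{-1}\log(2n/\varepsilon)\big)^n$$

*pairs $(\mathcal L,\hat\Theta)$ with the following property. For every scaling $\Theta$, there are a pair in the set and a positive diagonal $D$ such that the ratio of the extreme eigenvalues of $\mathcal P^{-1}(H+\Theta)$ is at most $1+\varepsilon$.*

We choose $\mathcal L$ by the maximum volume principle for principal pivots, as in Poloni and Strabić [10]. The count adapts the idea of identifying spanning trees by their degree vectors, which is used for triangulations of root polytopes by Postnikov [11, Section 12].

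*Proof.* Let $h=\lceil10/\varepsilon\rceil$. Round the positive entries of $\Theta$ up to $\mathbb G_h$, and replace its zero entries by sufficiently small grid points. Since $H\succ0$, this increases $H+\Theta$ by a factor of at most $1+1/h$ in the semidefinite order. From now on $\Theta$ denotes the rounded matrix.

Choose $\mathcal L$ to maximize $\det(H_{\mathcal{LL}})\prod_{j\notin\mathcal L}\theta_j$. Form a graph on $\{0,1,\dots,n\}$ with the edges $\{i,0\}$, $\{0,j\}$ and $\{i,j\}$, for $i\in\mathcal L$ and $j\in\{1,\dots,n\}\setminus\mathcal L$. Give them the weights

$$w_{i0}(\Theta)=(H_{11}^{-1})_{ii}\theta_i,\qquad w_{0j}(\Theta)=\frac{\Sigma_{jj}}{\theta_j},\qquad w_{ij}(\Theta)=K_{ij}^2\frac{\theta_i}{\theta_j}.$$

Removing $i$ from $\mathcal L$, adding $j$, or doing both multiplies the maximized quantity by $w_{i0}$, $w_{0j}$, or $w_{ij}+w_{i0}w_{0j}$, respectively. Hence all weights are at most 1. There are at most $2n^2$ edges, and those incident to 0 have positive weights.

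Call an edge *strong* if its weight is at least $\gamma=(2nh)^{-2}$. Suppose the graph of strong edges has a component which does not contain 0, and pick one of its vertices. Multiply all the entries $\theta_i$ of the component repeatedly by $2^{1/h}$ or by $2^{-1/h}$, whichever increases the weight of the edge from that vertex to 0. Stop as soon as an edge leaving the component becomes strong. Only edges leaving the component change, and their weights remain below $2\gamma$.

Repeating this operation, we reach a matrix $\hat\Theta$ on the grid whose weights are at most 1 and whose strong edges form a connected graph. For every edge, either $w_e(\hat\Theta)=w_e(\Theta)$ or both weights are below $2\gamma$.

We now estimate the spectrum. Block elimination gives

$$H+\Theta=L(\Theta)^T\big(I+Z(\Theta)^TZ(\Theta)\big)L(\Theta),$$

where

$$L(\Theta)=\begin{pmatrix}H_{11}^{1/2}&H_{11}^{1/2}K\\0&\Theta_2^{1/2}\end{pmatrix},\qquad Z(\Theta)=\begin{pmatrix}\Theta_1^{1/2}H_{11}^{-1/2}&-\Theta_1^{1/2}K\Theta_2^{-1/2}\\0&\Sigma^{1/2}\Theta_2^{-1/2}\end{pmatrix}.$$

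Take $D=(\Theta_2\hat\Theta_2^{-1})^{1/2}$. Then $L(\hat\Theta)W(D)=L(\Theta)$, so

$$\mathcal P=L(\Theta)^T\big(I+Z(\hat\Theta)^TZ(\hat\Theta)\big)L(\Theta).$$

Comparing the rows of the (1,1) blocks, the entries of the (1,2) blocks and the columns of the (2,2) blocks, we find

$$\|Z(\Theta)-Z(\hat\Theta)\|_F^2=\sum_e\Big(\sqrt{w_e(\Theta)}-\sqrt{w_e(\hat\Theta)}\Big)^2\le4n^2\gamma=h^{-2}.$$

Thus the quantities $(\|y\|^2+\|Zy\|^2)^{1/2}$ for the two matrices $Z$ differ by at most $\|y\|/h$, and both are at least $\|y\|$. Taking the initial rounding into account, the ratio of the extreme eigenvalues is at most $(1+1/h)^5\le1+\varepsilon$.

Finally, we count the pairs. For each pair $(\mathcal L,\hat\Theta)$ produced above, choose a spanning tree $\mathcal T$ of strong edges. Let $\alpha_1,\dots,\alpha_n$ be the degrees of the vertices $1,\dots,n$ in this tree. They are positive integers with sum at most $2n$, so there are at most $4^n$ vectors $\alpha$. The product of the weights on $\mathcal T$ has the form

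$$w_{\mathcal T}(\Theta)=c_{\mathcal T}\prod_{i\in\mathcal L}\theta_i^{\alpha_i}\prod_{j\notin\mathcal L}\theta_j^{-\alpha_j}, \tag{5.2}$$

with $c_{\mathcal T}$ independent of $\Theta$.

For each $(\mathcal L,\alpha)$ which occurs, fix one representative $\Theta'$ with tree $\mathcal T'$. Let $\hat\Theta$, with tree $\mathcal T$, have the same $(\mathcal L,\alpha)$. Since $w_{\mathcal T}(\Theta')\le1$, (5.2) gives

$$w_{\mathcal T'}(\hat\Theta)\ \ge\ w_{\mathcal T'}(\hat\Theta)\,w_{\mathcal T}(\Theta')\ =\ w_{\mathcal T}(\hat\Theta)\,w_{\mathcal T'}(\Theta')\ \ge\ \gamma^{2n}.$$

Hence the $n$ nonnegative integers

$$\nu_e=\big\lfloor h\log_2\big(1/w_e(\hat\Theta)\big)\big\rfloor,\qquad e\in\mathcal T',$$

have sum at most $4nh\log_2(2nh)$. Put $\hat\theta_0=1$. Because $\hat\Theta$ lies on the grid, $\nu_e$ determines the ratio of the entries at the ends of $e$. As $\mathcal T'$ is a spanning tree, these integers determine $\hat\Theta$. By (1.4), the number of pairs is at most

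$$2^n\,4^n\,\big(e(1+4h\log_2(2nh))\big)^n,$$

which is the required bound. □

In particular, $(C\log 2n)^n$ pairs give condition number at most 2 for every scaling, whatever the conditioning of $A$. Unlike (4.1), this bound is not claimed to be optimal. We do not know whether another preconditioner using a bounded number of solves with stored factorizations can avoid the logarithm.
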